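# The cost of class-conditional label noise for ranking metrics that are not order-preserving

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking models are usually selected with imperfect relevance labels. For an order-preserving loss such as DCG, random label flips only multiply the required number of queries by a constant. We ask what the same noise costs for NDCG, average precision (AP) and expected reciprocal rank (ERR), when the noise rate is known and any selection rule is allowed. On lists of $n$ documents, choosing between two scoring functions to within $\epsilon$ in NDCG or AP takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ queries. For reciprocal rank and ERR on long lists, the minimax excess risk after $m$ queries is $\Theta(1/\log^3m)$. The analysis covers every class-conditional channel with finitely many outputs, and the upper bounds are attained by explicit corrected losses. It also gives a sharp threshold for the number of judgments per document that removes the dependence on $n$, and the exact exponent below that threshold.

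## 1 Introduction

Haddad [8] calls a loss *order-preserving* if flipping each label with probability $1-\gamma$ multiplies every difference of risks by $2\gamma-1$. For such a loss, empirical risk minimization (ERM) on noisy labels keeps its usual guarantee, with $(2\gamma-1)^{-2}$ times as much data. That paper proves that DCG is order-preserving and suggests from simulations that NDCG and mean AP might be too. It leaves NDCG, AP and ERR open.

A failure of order preservation need not be serious, since a learner who knows $\gamma$ could try to correct the loss. We therefore ask how much data the *best possible* selection rule needs for these metrics. With $m$ queries of $n$ documents each, the answers are as follows.

- **NDCG and AP.** A small constant excess risk requires $\exp(\Theta(n^{1/3}))$ queries. This holds even for NDCG@2, two candidate scorers and any fixed positive flip rate. DCG@2 needs a number of queries that does not depend on $n$.
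- **Reciprocal rank and ERR.** On long lists, the minimax excess risk is of order $\gamma(1-\gamma)/((2\gamma-1)^2\log^3m)$, in place of $m^{-1/2}$.
- **Repeated judgments.** Suppose each document is judged $\kappa\log n$ times, and put $D_\gamma=(2\gamma-1)\log\frac{\gamma}{1-\gamma}$. If $\kappa>1/D_\gamma$, a bounded number of queries suffices for NDCG and AP. If $\kappa<1/D_\gamma$, the number needed is $\exp(n^{\beta+o(1)})$ for an explicit $\beta>0$.

The first and third results rest on one theorem for arbitrary channels, with constants that do not depend on the channel.

## 2 Related work

Most theory for ranking with noisy labels concerns objectives on which the noise acts affinely. Besides [8], this includes the results of Menon et al. [11] for AUC and of Charoenphakdee et al. [4] for symmetric pairwise losses. When the noise rate is known, pointwise losses have unbiased corrections [13], and Goldberg et al. [7] give corrections for precision and DCG. Schultheis and Babbar [16] construct unbiased versions of non-decomposable losses under missing labels and observe very large variances. That observation concerns particular estimators, whereas our lower bounds apply to every selection rule.

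The closest technical work is on *population recovery*, where one estimates the probability of a given $n$-bit string from corrupted samples. Polyanskiy, Suresh and Wu [14] and De, O'Donnell and Servedio [5] showed that under bit flips this takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ samples. The cube-root exponent is theirs. The use of analytic continuation of a generating function comes from those papers and from Moitra and Saks [12].

We need more than those results provide. They treat flips and erasures by separate calculations, while repeated judgments require bounds that are uniform over channels. Our hard instances must have independent documents within each query. Finally, AP and uncut NDCG call for estimators whose bias shrinks with the number of relevant documents.

Our lower bounds use moment matching, as developed by Lepski, Nemirovski and Spokoiny [9] and by Cai and Low [3]. The summation method in Lemma 3 is due to Babenko [1]. The level $(\log n)/D_\gamma$ also appears in Malloy and Nowak's work on non-adaptive recovery of a single sparse vector [10]. We show that below this level, even an average over polynomially many lists cannot be recovered.

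## 3 Background and Notation

We use the sampling model of [8]. A query $q$ is drawn at random, and then $n\ge2$ documents $(X_i,Y_i)$ are drawn iid from a distribution $\mathbb P_q$, with $Y_i\in\{0,1\}$. Given all features and labels, the noisy labels $\tilde Y_i$ are independent, and $\tilde Y_i$ has law $p_{Y_i}$.

The *channel* $(p_0,p_1)$ is a known pair of distinct distributions on a finite set. We discard outputs that are impossible under both. *Flip noise* is the binary channel that reports the true label with probability $\gamma\in(1/2,1)$.

The learner sees $m\ge3$ independent lists of pairs $(X_i,\tilde Y_i)$ and nothing else. In particular, it cannot pool lists by query identity. Throughout, $T=\log m$.

Let $y\in\{0,1\}^n$ be the clean labels in ranked order, with ties broken by document index. Write $|y|=\sum_iy_i$ and $w_i=1/\log_2(1+i)$. A *normalized metric* is $M(y)=S(y)/Z(|y|)$, with $M(0)=0$, where $S$ and $Z$ are one of the following.

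| Metric | $S(y)$ | $Z(h)$ |
|---|---|---|
| AP | $\sum_{j\le i}y_iy_j/i$ | $h$ |
| NDCG | $\sum_iw_iy_i$ | $\sum_{i\le h}w_i$ |
| NDCG@$k$, fixed $k\ge2$ | $\sum_{i\le k}w_iy_i$ | $\sum_{i\le\min(h,k)}w_i$ |

In each case $S(y)=\sum_Ia_I\prod_{i\in I}y_i$, where $a_I\ge0$ and $I$ runs over sets of one or two ranks. Also $S(y)\le Z(|y|)\le|y|$. The function $Z$ is nondecreasing and concave, with $Z(0)=0$, $Z(1)=1$ and $Z(2)\ge1.6$.

ERR with stopping probability $s\in(0,1]$ is $\sum_i\frac{sy_i}{i}\prod_{j<i}(1-sy_j)$. The case $s=1$ is reciprocal rank. Summation by parts gives

$$\mathrm{ERR}(y)=1-\sum_{i=1}^nb_i(1-s)^{y_1+\dots+y_i},\tag{1}$$

where $b_i=1/(i(i+1))$ for $i<n$, $b_n=1/n$ and $0^0=1$.

The risk $L(f)$ of a scorer $f$ is minus the expected clean metric of its ranking. A learner selects $\hat f$ from a finite class $\mathcal F$. Its *excess risk* is $\mathbb EL(\hat f)-\min_{\mathcal F}L$.

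**Definition (cost of noise).** Let

$$\mathcal E(m,n)=\sup_{|\mathcal F|=2}\ \inf_{\hat f}\ \sup_{\text{data distributions}}\Big(\mathbb EL(\hat f)-\min_{\mathcal F}L\Big).$$

Let $m^*(\epsilon,n)$ be the least $m\ge3$ with $\mathcal E(m,n)\le\epsilon$.

**Definition (reliability).** Put $p_\delta=(1-\delta)p_0+\delta p_1$. For $0<\delta\le1/2$, let

$$J(\delta)=\sum_o\frac{(p_1(o)-p_0(o))^2}{p_\delta(o)},\qquad\theta(\delta)=\delta J(\delta).$$

Let $\delta_{m,n}$ be the largest $\delta\le1/2$ with $n\delta\theta(\delta)\le T$, and put $\theta_{m,n}=\theta(\delta_{m,n})$.

The function $\theta$ is positive and continuous. It is nondecreasing because each $\delta/p_\delta(o)$ is. So $\delta_{m,n}$ exists, and $n\delta_{m,n}\theta_{m,n}=T$ whenever $T\le nJ(1/2)/4$.

*Remark.* At prevalence $\delta$, the noisy label explains a fraction $(1-\delta)\theta(\delta)$ of the variance of the clean label. Under flip noise this fraction vanishes as relevant documents become rare.

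## 4 The cost of noise

We first construct corrected losses, and then query distributions that no learner can tell apart. The last three subsections combine these tools. The constants $c,C>0$ may change from line to line.

### 4.1 Corrected losses

By (1), ERR is a mixture of powers $z^h$, where $h$ counts relevant documents. The normalizers have the same form.

**Lemma 1.** *For each normalized metric there is a finite complex measure $\lambda$ on $[0,1]\cup\{|z|=1/4\}$, independent of $n$, such that*

$$\frac1{Z(1+h)}=\int z^h\,d\lambda(z)\qquad(h=0,1,\dots).$$

*For AP and NDCG, $\lambda$ is a probability measure on $[0,1]$ with $\lambda([0,3/4])\ge1/6$.*

*Proof.* For AP, take Lebesgue measure.

For NDCG, we use twice that the reciprocal of a positive Bernstein function is completely monotone, and so is the Laplace transform of a positive measure [15, Chapters 1 and 3]. Applied to $\log_2(1+x)$, this gives $w_i=\int_{(0,\infty)}e^{-it}d\mu(t)$. Hence $Z$ extends to the Bernstein function $Z(x)=\int(1-e^{-xt})(e^t-1)^{-1}d\mu(t)$. A second application, with $z=e^{-t}$, gives $\lambda$.

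In both cases $\lambda$ has mass $1/Z(1)=1$ and mean $1/Z(2)\le5/8$. Markov's inequality gives the last claim.

For NDCG@$k$, the sequence $1/Z(1+h)$ is a constant plus a finite combination of indicators $\mathbb I(h=j)$. A constant is an atom at $z=1$, and $\mathbb I(h=j)$ is the average of $z^{h-j}$ over $|z|=1/4$. ∎

We now estimate $z^{|y|}$ from the noisy labels of $N$ documents. Write $\mathbb E_y$ and $\|\cdot\|$ for the expectation and $L^2$ norm over the noise, with $y$ fixed. Fix $\delta\le1/2$, abbreviate $J=J(\delta)$ and $\theta=\theta(\delta)$, and set

$$\xi=\frac{p_1-p_0}{p_\delta},\qquad\varphi=\delta+\frac\xi J,\qquad U_z=\prod_{i=1}^N\big(1+(z-1)\varphi(\tilde Y_i)\big).$$

**Lemma 2.** *We have $\theta\le2$, $\mathbb E_y\varphi(\tilde Y_i)=y_i$, $\|\varphi(\tilde Y_i)\|^2\le3/\theta$ and $\mathbb E_yU_z=z^{|y|}$. If $N\delta\theta\le T$ and $z=1-1/v$ with $\operatorname{Re}v\ge4/\theta$, then $\|U_z\|\le e^{T/16}$.*

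*Proof.* Under $p_\delta$, the function $\xi$ has mean $0$ and variance $J$. For $\pi\in[0,1]$,

$$p_\pi=p_\delta\,(1+(\pi-\delta)\xi).\tag{2}$$

So $\varphi$ has mean $\pi$ under $p_\pi$, which gives both expectations.

Let $V_0,V_1$ be the variances of $\varphi$ under $p_0,p_1$. The law of total variance gives

$$1/J=(1-\delta)V_0+\delta V_1+\delta(1-\delta).$$

Hence $\theta\le2$, $V_0\le2\delta/\theta$ and $V_1\le1/\theta$. The bound on $\|\varphi\|^2$ follows.

Finally,

$$\|U_z\|^2=\Big(1+\frac{V_0}{|v|^2}\Big)^{N-|y|}\Big(1-\frac{2\operatorname{Re}v-1-V_1}{|v|^2}\Big)^{|y|}.$$

If $\operatorname{Re}v\ge4/\theta$, the second base lies in $[0,1]$ and the first is at most $1+\delta\theta/8$. ∎

Unbiased estimation is therefore affordable near $z=1$. We reach other points by extrapolation, at the price of some bias.

**Lemma 3.** *Suppose $N\delta\theta\le T$ and $\theta T\ge1920$. For each $z_0\in[0,1]\cup\{|z|=1/4\}$ there is a statistic $W_{z_0}$ such that, for all $y\in\{0,1\}^N$,*

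$$\big|\mathbb E_yW_{z_0}-z_0^{|y|}\big|\le\frac{18\,e^{-\theta T/4800}}{1+|y|},\qquad\|W_{z_0}\|\le18\,e^{T/6}.$$

*Proof.* Put $h=|y|$, $A=12/\theta\ge6$ and $v_0=1/(1-z_0)$. If $z_0=1$, or if $z_0\in[0,1)$ and $v_0\ge A$, take $W_{z_0}=U_{z_0}$.

Otherwise $v_0$ lies in $[1,A]$ or on the circle with diameter $[4/5,4/3]$. In either case $u=v_0-2/3$ satisfies

$$4/5\le|v_0|\le A,\qquad|u|\le A,\qquad\operatorname{Re}u\ge|v_0|/10.$$

Define

$$v(\zeta)=\frac23+A\,\frac{1-\zeta}{1+\zeta},\qquad z(\zeta)=1-\frac1{v(\zeta)},\qquad F(\zeta)=(1-z(\zeta))^2z(\zeta)^h=\sum_j\alpha_j\zeta^j.$$

The function $F$ is analytic in a neighborhood of the closed unit disc. On that disc $\operatorname{Re}v\ge2/3$, so

$$1-|z|^2=(2\operatorname{Re}v-1)|1-z|^2\ge|1-z|^2/3.$$

Therefore $|F|\le6(1-|z|)|z|^h\le6/(h+1)$ on the disc.

On the circle $|\zeta|=1/2$ we have $\operatorname{Re}v\ge A/3=4/\theta$. Let $\hat\alpha_j$ be the average of $(1-z(\zeta))^2U_{z(\zeta)}\zeta^{-j}$ over this circle. By Lemma 2,

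$$\mathbb E_y\hat\alpha_j=\alpha_j,\qquad\|\hat\alpha_j\|\le2^j(\theta/4)^2e^{T/16}.$$

The point $\zeta_0=(A-u)/(A+u)$ has $v(\zeta_0)=v_0$, so $z_0^h=v_0^2F(\zeta_0)$. Moreover,

$$|\zeta_0|^2=1-\frac{4A\operatorname{Re}u}{|A+u|^2}\le1-\frac{\operatorname{Re}u}{A}\le e^{-\theta|v_0|/120}.$$

With $D=\lceil T/8\rceil$, set

$$W_{z_0}=v_0^2\sum_{j<D}\big(1-|\zeta_0|^{2(D-j)}\big)\hat\alpha_j\zeta_0^j.$$

Then $\|W_{z_0}\|\le9\cdot2^De^{T/16}\le18e^{T/6}$.

To bound the bias, integrate $F(\zeta)(\zeta_0/\zeta)^D$ over the unit circle against the Poisson kernel at $\zeta_0$. Term by term, the result is

$$F(\zeta_0)-\sum_{j<D}\big(1-|\zeta_0|^{2(D-j)}\big)\alpha_j\zeta_0^j.$$

The kernel is a probability density, so this has modulus at most $6|\zeta_0|^D/(h+1)$. With $x=\theta T/1920\ge1$, the bias is thus at most $6|v_0|^2e^{-x|v_0|}/(h+1)$. To finish, note that

$$|v_0|^2e^{-x|v_0|}\le|v_0|^2e^{-|v_0|/2}e^{-2x/5}\le3e^{-2x/5}.\qquad∎$$

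The next lemma is the standard passage from an estimator to ERM.

**Lemma 4.** *Let $\hat M$ be a real function of the ranked noisy labels. Suppose $|\mathbb E_y\hat M-M(y)|\le b$ and $\|\hat M\|^2\le V$ for all $y$. Then ERM with a clipped version of the loss $-\hat M$ has excess risk at most $2b+C\sqrt{V\log(2|\mathcal F|)/m}$, where $C$ is absolute.*

*Proof.* Put $H=\log(2|\mathcal F|)$ and clip $\hat M$ to $[-B,B]$, where $B=\sqrt{Vm/H}$. Clipping changes the mean by at most $V/B$. By Bernstein's maximal inequality [2, Chapter 2], the expected largest deviation over $\mathcal F$ of the empirical mean from its expectation is at most $\sqrt{2VH/m}+BH/m$. The excess risk is at most twice the sum of $b$ and these terms. ∎

### 4.2 Indistinguishable query distributions

For continuous $F$, let $E_d(F)$ be the error of best uniform approximation on $[0,\delta]$ by polynomials of degree at most $d$. The alternation theorem [6, Chapter 3] gives

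$$E_d(F)=\max_{0\le x_0<\dots<x_{d+1}\le\delta}\frac{|\sum_ic_iF(x_i)|}{\sum_i|c_i|},\qquad c_i=\prod_{j\ne i}(x_i-x_j)^{-1}.$$

We use two consequences.

- **(A)** There are probability measures $\mu_\pm$ on $[0,\delta]$ with equal moments up to order $d$ and $\int F\,d(\mu_+-\mu_-)=2E_d(F)$. They are the normalized positive and negative parts of an optimal $\pm(c_i)$.
- **(B)** If $F^{(d+1)}$ and $G^{(d+1)}$ are both nonnegative, or both nonpositive, then $E_d(F+G)\ge E_d(G)$. Indeed, $\sum_ic_iF(x_i)$ is a divided difference, so it equals a value of $F^{(d+1)}/(d+1)!$.

All our hard instances share one form. Each document has a position $x$, uniform on $[0,1]$. On a set $B$ of measure at most $a$, its relevance probability is $\pi$. Elsewhere its relevance probability does not depend on $\pi$. Given two scoring functions $g_+,g_-$ on $[0,1]$, let $\Delta(\pi)$ be the expected metric of $g_+$ minus that of $g_-$.

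**Lemma 5.** *We have $\mathcal E(m,n)\ge|\Delta(0)|/(8m)$. If $na\delta\theta(\delta)\le T$ and $d=\lceil8T\rceil$, then also $\mathcal E(m,n)\ge E_d(\Delta)/4$.*

*Proof.* Give each query a sign $\sigma$, visible as a feature of all its documents, and a hidden parameter $\pi$. For $\tau=\pm$, let $f_\tau(\sigma,x)=g_{\sigma\tau}(x)$. Then

$$L(f_-)-L(f_+)=\mathbb E[\sigma\Delta(\pi)].$$

For each claim we give two hypotheses, indexed by $\tau$, that prefer different scorers. Their samples will be within total variation $1/2$. Every learner then errs with probability at least $1/4$ under one of them.

For the first claim, take $\pi=0$ and $\mathbb P(\sigma=\tau)=1/2+1/(4m)$. The risks differ by $|\Delta(0)|/(2m)$, and the total variation per query is $1/(2m)$.

For the second claim, take $\sigma$ uniform and $\pi\sim\mu_{\sigma\tau}$, where $\mu_\pm$ come from (A) with $F=\Delta$. The risks differ by $E_d(\Delta)$. By (2), the density of an observed list with parameter $\pi$, relative to parameter $\delta$, is

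$$\prod_{i=1}^n\big(1+(\pi-\delta)\,\mathbb I(x_i\in B)\,\xi(\tilde Y_i)\big).$$

Expand this product. Terms indexed by different sets of documents are orthogonal. Terms of order at most $d$ have the same integral under $\mu_+$ and $\mu_-$, and $|\int(\pi-\delta)^jd(\mu_+-\mu_-)|\le\delta^j$ for all $j$. So the squared $L^2$ distance between the two mixture densities is at most

$$\sum_{j>d}\binom nj\big(aJ(\delta)\delta^2\big)^j\le\sum_{j>d}\Big(\frac{eT}j\Big)^j\le e^{-d}\le m^{-8}.$$

The total variation per query is therefore at most $m^{-4}/2$. ∎

**Lemma 6.** *For each $A\ge1$ there is a constant $C_A$ with the following property. Suppose $G(0)>0$ and $0\le G(\pi)\le A\,G(0)e^{-u\pi/\delta}$ on $[0,\delta]$, with $u>0$. If $x=C_A(1+d^2/u)$ is at most $u/2$, then $E_d(G)\ge G(0)e^{-x}$.*

*Proof.* Normalize $G(0)=1$, and suppose a polynomial $P$ of degree at most $d$ is within $e^{-x}$ of $G$. Put $t=x/u\le1/2$. Then $|P|\le(A+1)e^{-x}$ on $[t\delta,\delta]$. Chebyshev's bound on the growth of a polynomial outside an interval gives

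$$1-e^{-x}\le|P(0)|\le(A+1)e^{-x}\Big(\frac{1+\sqrt t}{1-\sqrt t}\Big)^d\le(A+1)e^{-x+3d\sqrt t}.$$

If $C_A\ge36$, then $3d\sqrt t\le x/2$. Since $x\ge C_A$, the display is false for large $C_A$. ∎

### 4.3 NDCG and average precision

**Theorem 1.** *Let $M$ be a normalized metric. There are $c,C>0$, depending only on $M$, such that the following hold for every channel and all $m,n$, with $\theta=\theta_{m,n}$.*

*(a) For every finite class $\mathcal F$, ERM with a corrected loss has excess risk at most*

$$Cm^{-c\theta}+Cn\,m^{-1/4}\sqrt{\log(2|\mathcal F|)}.$$

*For NDCG@$k$, the factor $n$ can be omitted.*

*(b) If $\log m\le nJ(1/2)/4$, then $\mathcal E(m,n)\ge c\,m^{-C\theta}$.*

Since $\theta\le2$, in the range of (b) we obtain

$$c\,m^{-C\theta}\le\mathcal E(m,n)\le C\,m^{-c\theta}.$$

This holds for all such $m$ in the case of NDCG@$k$, and for $m\ge n^8$ in the cases of AP and NDCG.

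*Proof.* Let $\delta=\delta_{m,n}$.

(a) The excess risk is at most $1$, so we may assume $\theta T\ge1920$. Let $W_z^{I}$ be the statistic of Lemma 3, computed from the ranks outside $I$. Define

$$\hat M=\operatorname{Re}\sum_Ia_I\prod_{i\in I}\varphi(\tilde Y_i)\int z^{|I|-1}W_z^{I}\,d\lambda(z).$$

Given $y$, the product and the integral are independent. A term therefore has mean zero unless $y_i=1$ for all $i\in I$. In that case the ranks outside $I$ hold $h=|y|-|I|$ relevant documents, and $1+h\ge|y|/2$. By Lemmas 1 and 3, the mean of the integral is then within $Ce^{-c\theta T}/|y|$ of $1/Z(|y|)$. Since $S(y)\le|y|$, the bias of $\hat M$ is at most $Cm^{-c\theta}$.

Next, $\sum_Ia_I\le Z(n)$ and $3/\theta\le T$, so

$$\|\hat M\|\le CZ(n)\,Tm^{1/6}\le CZ(n)\,m^{1/4}.$$

Apply Lemma 4, using $Z(n)\le n$ in general and $Z(n)\le k$ for NDCG@$k$.

(b) Let documents in $[0,1/n)$ be relevant and those in $[1/n,2/n)$ be irrelevant. Take $B=[2/n,1]$ and $a=1$. The scorer $g_+$ ranks by increasing $x$, and $g_-$ exchanges the first two blocks.

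Let $P_{ij}$ be the probability that these two blocks hold $i$ and $j$ documents. Documents in $B$ contribute equally to $S$ under both rankings. Hence

$$\Delta(\pi)=\sum_{i,j\ge1}P_{ij}\,\Gamma_{ij}\;\mathbb E\,\frac1{Z(i+\mathrm{Bin}(n-i-j,\pi))},$$

where $\Gamma_{ij}=S(1^i0^{n-i})-S(0^j1^i0^{n-i-j})\ge0$.

We have $\Gamma_{11}\ge1/3$ and $P_{11}=(1-1/n)(1-2/n)^{n-2}\ge e^{-2}/2$. So $\Delta(0)\ge c$, and Lemma 5 gives $\mathcal E(m,n)\ge c/m$. This proves (b) when $\theta\ge\theta_0$, where $\theta_0\le1/2$ is a constant to be chosen.

Assume now that $\theta<\theta_0$. Since $n\delta=T/\theta$, we have $n\ge4$. Let $d=\lceil8T\rceil$. We claim that there is a function $G$ with

$$E_d(\Delta)\ge E_d(G),\qquad G(0)\ge c,\qquad0\le G(\pi)\le CG(0)e^{-n\pi/8}.\tag{3}$$

For AP and NDCG, Lemma 1 gives

$$\Delta(\pi)=\sum_{i,j\ge1}P_{ij}\Gamma_{ij}\int z^{i-1}\big(1-(1-z)\pi\big)^{n-i-j}d\lambda(z).$$

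The derivative of order $d+1$ of each integrand is zero or has sign $(-1)^{d+1}$. Let $G$ be the part with $i=j=1$ and $z\le3/4$. Then (3) follows from (B) and $\lambda([0,3/4])\ge1/6$.

For NDCG@$k$, let $G=\Delta-\sum P_{ij}\Gamma_{ij}/Z(k)$, which differs from $\Delta$ by a constant. Then $G(0)\ge P_{11}\Gamma_{11}(1-1/Z(2))$. Let $R\sim\mathrm{Bin}(n,(1-2/n)\pi)$ count the relevant documents in $B$. Since $\Gamma_{ij}\le k$,

$$0\le G(\pi)\le k\,\mathbb P(R<k)\le k2^k\,\mathbb E2^{-R}\le k2^ke^{-(n-2)\pi/2}.$$

This proves (3).

Apply Lemma 6 with $u=n\delta/8=T/(8\theta)$. Since $d\le9T$, we have $d^2/u\le648\,\theta T$. The condition $x\le u/2$ holds if $\theta_0$ is small enough, because $T\ge1$. Thus $E_d(\Delta)\ge ce^{-C\theta T}$, and Lemma 5 completes the proof. ∎

**Corollary 1.** *Fix a normalized metric and flip noise with $\gamma\in(1/2,1)$. There is $\epsilon_0>0$ such that, uniformly over $e^{-n}\le\epsilon\le\epsilon_0$,*

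$$\log m^*(\epsilon,n)=\Theta\big(n^{1/3}\log^{2/3}(1/\epsilon)\big).$$

*Proof.* Put $\rho=2\gamma-1$. For this channel, $4\rho^2=J(1/2)\le J(\delta)\le\rho^2/(\gamma(1-\gamma))$. Hence $\theta_{m,n}=\Theta(\min\{1,\sqrt{T/n}\})$.

Let $T_0=(n\log^2(1/\epsilon))^{1/3}$. In the stated range, $\max\{\log(1/\epsilon),n^{1/3}\}\le T_0\le n$. If $T\le cT_0$ with $c$ small, part (b) applies and gives $\mathcal E>\epsilon$. If $T\ge CT_0$ with $C$ large, both terms in part (a) are at most $\epsilon/2$. ∎

*Remark.* If a normalized metric were order-preserving in the sense of [8], noisy ERM would give $m^*=O((2\gamma-1)^{-2}\epsilon^{-2})$ for every $n$. So on long lists, with the risk averaged over queries, none of them is. The corollary also shows that no replacement loss restores such a guarantee.

### 4.4 Reciprocal rank and ERR converge logarithmically

ERR has no normalizer, and its rate can be bounded uniformly in $n$. That rate is logarithmic whenever no output of the channel certifies relevance.

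**Theorem 2.** *Let $M$ be ERR with $s\in(0,1]$. Suppose $p_0(o)>0$ for all $o$, and put $\chi=\sum_o(p_1(o)-p_0(o))^2/p_0(o)$. There are $c,C>0$ depending only on $s$, and $m_0$ depending on $s$ and the channel, such that for $m\ge m_0$:*

*(a) For all $n$ and all finite $\mathcal F$, ERM with a corrected loss has excess risk at most*

$$\frac C{\chi\log^3m}+Cm^{-1/3}\sqrt{\log(2|\mathcal F|)}.$$

*(b) If $n\ge C\chi\log^3m$, then $\mathcal E(m,n)\ge c/(\chi\log^3m)$.*

For flip noise, $\chi=(2\gamma-1)^2/(\gamma(1-\gamma))$.

*Proof.* Put $K=\chi T^3$. Choose $\delta_0\le1/2$ such that $\chi/2\le J\le2\chi$ on $(0,\delta_0]$. For large $m$, every $\delta$ used below is at most $\delta_0$.

(a) For each rank $i$, put $i'=\max\{i,T^2\}$ and $\delta_i=\sqrt{T/(2\chi i')}$. Then

$$i\,\delta_i\,\theta(\delta_i)\le T,\qquad\theta(\delta_i)\,T\ge\sqrt{K/(8i')}.$$

In (1), replace the $i$th power by $\operatorname{Re}W_{1-s}$, computed from the first $i$ ranks with $\delta=\delta_i$. If $\theta(\delta_i)T<1920$, replace it by $0$ instead. In both cases the bias is at most $18e^{-c\sqrt{K/i'}}$.

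The $b_i$ sum to $1$, so the resulting $\hat M$ has $\|\hat M\|\le19m^{1/6}$. To bound its bias, use $e^{-c\sqrt{K/i}}\le C\min\{1,i^2/K^2\}$ and $b_n=\sum_{i\ge n}1/(i(i+1))$. For large $m$, the bias is at most

$$18e^{-c\sqrt{\chi T}}+C\sum_{i\ge1}\frac{\min\{1,i^2/K^2\}}{i(i+1)}\le\frac CK.$$

Apply Lemma 4.

(b) Take $a=K/n$ and $B=[0,a)$, with all other documents irrelevant. Let $g_+$ rank $B$ first and $g_-$ rank it last. Put $\delta=\sqrt{T/(2\chi K)}$ and $d=\lceil8T\rceil$. Then $na\delta\theta(\delta)\le T$ and $K\delta=T^2/\sqrt2$.

Let $N\sim\mathrm{Bin}(n,a)$ count the documents in $B$. Write $\Delta=\Delta_+-\Delta_-$, where $\Delta_\pm$ is the expected ERR of $g_\pm$. ERR is at most the reciprocal rank of the first relevant document, so

$$0\le\Delta_-\le\mathbb E\frac1{n-N+1}\le\frac1{n-K}.$$

By (1),

$$1-\Delta_+(\pi)=\sum_ib_i\,\mathbb E(1-s\pi)^{\min(i,N)}.$$

Let $G$ be the part of this sum with $i\ge K/2$ and $N\ge K/2$. By (B), $E_d(\Delta_+)\ge E_d(G)$. For large $m$,

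$$G(0)=\frac{\mathbb P(N\ge K/2)}{\lceil K/2\rceil}\ge\frac1K,\qquad0\le G(\pi)\le G(0)e^{-sK\pi/2}.$$

Apply Lemma 6 with $u=sK\delta/2=sT^2/\sqrt8$. Here $d^2/u$ is bounded in terms of $s$, while $u\to\infty$. Therefore $E_d(G)\ge c/K$.

It follows that $E_d(\Delta)\ge c/K-1/(n-K)$, which is at least $c/(2K)$ once $n\ge CK$. Lemma 5 completes the proof. ∎

### 4.5 Repeated judgments

Suppose every document receives $r=\lceil\kappa\log n\rceil$ independent judgments, each correct with probability $\gamma$. This is a channel with $2^r$ outputs that changes with $n$. Theorem 1 still applies, because its constants do not depend on the channel. Define

$$\Lambda(t)=\log\big(\gamma^{1+t}(1-\gamma)^{-t}+(1-\gamma)^{1+t}\gamma^{-t}\big),\qquad\beta(\kappa)=\max_{0\le t\le1}\frac{t-\kappa\Lambda(t)}{1+2t}.$$

The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=D_\gamma$. So $\beta(\kappa)\le\beta(0)=1/3$, and $\beta(\kappa)>0$ exactly when $\kappa<1/D_\gamma$.

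**Theorem 3.** *Let $M$ be a normalized metric. There is $\epsilon_0>0$ such that, for fixed $\gamma\in(1/2,1)$, $\kappa>0$ and $0<\epsilon\le\epsilon_0$, the following hold as $n\to\infty$.*

*(a) If $\kappa<1/D_\gamma$, then $\log m^*(\epsilon,n)=n^{\beta(\kappa)+o(1)}$.*

*(b) If $\kappa>1/D_\gamma$, then $m^*(\epsilon,n)\le C/\epsilon^2$ for all large $n$, where $C$ is absolute.*

*Proof.* Write $\mathrm{kl}(x,x')$ for the relative entropy between Bernoulli distributions with means $x$ and $x'$.

(a) We first show that, for fixed $a>0$,

$$\theta(n^{-a})=n^{\psi(a)+o(1)},\qquad\psi(a)=\min_{0\le t\le1}\big(\kappa\Lambda(t)-ta\big).\tag{4}$$

Let $\delta=n^{-a}$ and $\ell=p_1/p_0$. Since $p_1-p_\delta=(1-\delta)(p_1-p_0)$,

$$(1-\delta)^2\theta(\delta)+\delta=\mathbb E_{p_1}\frac{\delta\ell}{1-\delta+\delta\ell}.$$

By Cauchy–Schwarz, $J(\delta)\ge\|p_1-p_0\|_1^2\ge4(2\gamma-1)^2$, so $\delta=O(\theta(\delta))$. Hence $\theta(\delta)$ is within constant factors of $\mathbb E_{p_1}\min\{1,\delta\ell\}$.

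For each $t\in[0,1]$, this expectation is at most $\mathbb E_{p_1}(\delta\ell)^t=\delta^te^{r\Lambda(t)}$. That gives the upper bound in (4).

For the lower bound, fix $x\in[0,1]$ and keep only the outputs with $\lfloor xr\rfloor$ positive judgments. Their total $p_1$-probability is $n^{-\kappa\,\mathrm{kl}(x,\gamma)+o(1)}$. On them $\ell=n^{\kappa(2x-1)\omega+o(1)}$, where $\omega=\log\frac\gamma{1-\gamma}$. The exponent of $\theta(n^{-a})$ is therefore at least

$$\max_{x\in[0,1]}\ \min_{t\in[0,1]}\big[-\kappa\,\mathrm{kl}(x,\gamma)+t\kappa(2x-1)\omega-ta\big]-o(1).$$

The bracket is concave in $x$ and affine in $t$, so the maximum and minimum can be exchanged. Since $\max_x[t(2x-1)\omega-\mathrm{kl}(x,\gamma)]=\Lambda(t)$, this proves (4).

Now write $\beta=\beta(\kappa)$. Its definition says that $\kappa\Lambda(t)-t(1-2\beta)\ge-\beta$ on $[0,1]$, with equality for some $t$. So $\psi(1-2\beta)=-\beta$. With $\delta_*=n^{2\beta-1}$, equation (4) gives

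$$\theta_*:=\theta(\delta_*)=n^{-\beta+o(1)},\qquad T_*:=n\delta_*\theta_*=n^{\beta+o(1)}.$$

If $T\le\min\{T_*,1/\theta_*\}$, then $\delta_{m,n}\le\delta_*<1/2$ and $\theta_{m,n}T\le1$. Theorem 1(b) gives $\mathcal E\ge ce^{-C}$, and we take $\epsilon_0$ to be half this constant.

If $T\ge\max\{T_*,(\log n)/\theta_*\}$, then $\delta_{m,n}\ge\delta_*$ and $\theta_{m,n}T\ge\log n$. Also $nm^{-1/4}\to0$, because $\beta>0$. Theorem 1(a) gives $\mathcal E\to0$.

Both thresholds for $T$ are $n^{\beta+o(1)}$, which proves (a).

(b) Since $\mathrm{kl}(\gamma,1-\gamma)=D_\gamma$, there is $x\in(1/2,\gamma)$ with $\kappa\,\mathrm{kl}(x,1-\gamma)>1$. Declare a document relevant when at least $xr$ of its judgments are positive. Let $\hat M$ be $M$ evaluated on the declared labels.

By Chernoff's bound, a list contains a false positive with probability at most $ne^{-r\,\mathrm{kl}(x,1-\gamma)}=o(1)$. Each relevant document is missed, independently, with probability $\eta\le e^{-r\,\mathrm{kl}(x,\gamma)}=o(1)$.

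Let $y'$ be $y$ with the missed documents set to zero. If $y=0$, then $y'=y$. Otherwise,

$$\mathbb E_yM(y')\ge\frac{\mathbb E_yS(y')}{Z(|y|)}\ge(1-\eta)^2M(y).$$

In the other direction, $S(y')\le S(y)$ and the concavity of $Z$ give

$$M(y')-M(y)\le M(y')\Big(1-\frac{Z(|y'|)}{Z(|y|)}\Big)\le1-\frac{|y'|}{|y|},$$

and the right side has mean $\eta$. So the bias of $\hat M$ is $o(1)$, uniformly in $y$. Lemma 4 with $V=1$ gives $\mathcal E(m,n)\le o(1)+C/\sqrt m$. ∎

*Remark.* The rule in (b) is stricter than a majority vote. These metrics tolerate missing a small fraction of the relevant documents, so the rule is tuned to exclude false positives. For $\gamma=0.9$, the threshold is about $0.57\log n$ judgments per document. A majority vote needs about $1.96\log n$ to exclude false positives.

## 5 Conclusion

Under flip noise, DCG keeps its clean convergence rate up to a constant factor. NDCG and AP need a number of queries exponential in $n^{1/3}$, and ERR converges at rate $1/\log^3m$ on long lists, even when the noise rate is known. For the normalized metrics, one quantity, $\theta_{m,n}$, governs the rate for every channel. It shows that about $(\log n)/D_\gamma$ judgments per document achieve what polynomially many queries cannot.

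These are worst-case results with unoptimized constants, and we report no experiments. The lower bounds concern selection from a given class, and hence also the estimation of a given scorer's metric. They do not cover learners that may leave the class or assign judgments adaptively. The corrected losses in Theorems 1 and 2 use the exact channel. Unknown channels, graded relevance and the leading constants in the exponents remain open.
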